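# Iterative methods for ℓ₁ image restoration with noisy data: the limit of inertia and size-independent linear convergence

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the speed of forward-backward methods for $\ell_1$-regularized deblurring, uniformly in the size of the image. The blur is a normalized nonnegative kernel of finite support whose transfer function has a zero. The observed pixels are independent and lie in $[0,1]$, and their laws dominate a fixed multiple of Lebesgue measure. Up to logarithmic factors in the exponent, we determine two rates for the mean square distance to the minimizer. The first is the rate of iterative soft thresholding and of the inertial Ishikawa method of Padcharoen and Kitkuan, for step sizes bounded away from $0$ and at most $1$. The second is the best rate, from the worst starting image, among all stable inertial schemes with scalar coefficients. For uniform motion blur and a standard $7\times7$ Gaussian blur, these rates are $\exp(-n^{1/3+o(1)})$ and $\exp(-n^{1/2+o(1)})$. A clipped method with inertia $1-n^{-1/2}$ attains the second, and FISTA does not. In contrast, a clipped method without inertia that updates only selected pixels reaches expected error $\varepsilon$ with $O(\log(1/\varepsilon))$ expected operations per pixel, for every image size.

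## 1. INTRODUCTION

Many tasks in imaging come down to minimizing a convex function with one variable for each pixel. Images are large, so simple iterative methods are preferred, and it matters whether their speed survives as the number of pixels grows.

A blurred and noisy image is modelled by
$$h=Ax^\circ+b,\tag{1.1}$$
where $x^\circ$ is an unknown $N\times N$ image, $A$ is a convolution and $b$ is noise. A standard estimate of $x^\circ$ is the LASSO of Tibshirani [17], that is, the minimizer $x^*$ of
$$F(x)=\tfrac12\|Ax-h\|^2+\mu\|x\|_1 .\tag{1.2}$$
It is a fixed point of each forward-backward operator
$$T_rx=\operatorname{prox}_{r\mu\|\cdot\|_1}\big(x-rA^*(Ax-h)\big),\qquad r>0.$$

Daubechies, Defrise and De Mol [6] studied the iteration $x_{n+1}=T_1x_n$, now called ISTA. Beck and Teboulle [2] used the inertial form
$$x_{n+1}=T_1\big(x_n+\theta_n(x_n-x_{n-1})\big).\tag{1.3}$$
Their method, FISTA, has $1-\theta_n=O(1/n)$ and satisfies $F(x_n)-F(x^*)=O(n^{-2})$. Verma and Shukla [20] proposed NAGA:
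$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=T_{r_n}\big((1-\gamma_n)w_n+\gamma_nT_{r_n}w_n\big).\end{cases}\tag{1.4}$$
Padcharoen and Kitkuan [13] introduced the Ishikawa type method
$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=(1-\tau_n)x_n+\tau_n\big((1-\gamma_n)w_n+\gamma_nT_{r_n}w_n\big),\\ x_{n+1}=(1-\delta_n)x_n+\delta_n\big((1-\lambda_n)z_n+\lambda_nT_{r_n}z_n\big),\end{cases}\tag{1.5}$$
which reduces to (1.4) when $\tau_n=\delta_n=\lambda_n=1$. They proved weak convergence and compared (1.5) with NAGA on Gaussian and motion blur. Their work leaves open how fast such methods are on these problems, and how much inertia can gain.

For a fixed instance of (1.2), ISTA converges linearly. See Bredies and Lorenz [4] and Bolte et al. [3]. Tao, Boley and Zhang [16] analysed the local rates and showed that FISTA can eventually be slower than ISTA. The constants in these linear rates depend on the instance and are not uniform in $N$. Random instances have been studied for quadratic problems by Pedregosa and Scieur [14], and for the LASSO path with a perturbed matrix by Li and Singer [10]. In deblurring, the matrix is fixed and only the data are random.

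Motivated by these works, we find rates that are uniform in $N$. Let $\operatorname{Err}(x)=N^{-2}\|x-x^*\|^2$. Let $\sigma_s$ be the least singular value of $A$ on vectors with at most $s$ nonzero entries, and put
$$\Phi_p(n)=\max_{s\ge1}\min\{s,\,n\sigma_s^{\,p}\},\qquad p=1,2.\tag{1.6}$$
We assume a nonnegative finite blur whose transfer function has a zero, and independent noisy data in $[0,1]$. The exact conditions are (A1) and (A2) below. In the first three statements we omit powers of $\log n$ in the exponent.

1. Started at zero, ISTA and (1.5) have expected error $e^{-\Phi_2(n)}$, from above and from below, for $N\ge n$. Here (1.5) may have any parameters allowed in [13], and the step sizes are bounded away from $0$ and at most $1$ (Theorem 3.1).
2. A clipped version of (1.3) with $\theta_n=1-\Phi_1(n)/n$ has expected error at most $e^{-\Phi_1(n)}$ (Theorem 3.2).
3. On large images and from the worst bounded start, no stable scheme with scalar coefficients does better (Theorem 3.3). Since $\Phi_1(n)=O(n^{2/3})$, no such scheme converges linearly uniformly in $N$.
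4. A clipped method without inertia, which updates one selected pixel at a time, converges linearly in expectation, uniformly in $N$ (Theorem 3.4).

The slow convergence is caused by rare patches on which the problem is badly conditioned. This is the mechanism of Lifshitz tails for random Schrödinger operators. See [8] for a survey, and Klopp and Wolff [9] for degenerate symbols in the plane. We borrow the localization and resolvent decay arguments of that theory, and use the resulting estimate as a weak Poincaré inequality in the spirit of [15]. The numbers $\sigma_s$ are the lower restricted isometry bounds of compressed sensing [5]. Inertial parameters of the form $1-cn^{-\beta}$ were studied for general convex problems by Attouch and Cabot [1].

Our selection rule is a threshold form of the Gauss–Southwell-$q$ rule of Tseng and Yun [19]. Nutini et al. [12] related greedy selection to strong convexity in the $\ell_1$ norm. See also [7] for composite problems and [11] for convolutional ones. The new point in Theorem 3.4 is that noise makes the corresponding $\ell_1$ constant bounded in mean, independently of $N$.

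## 2. PRELIMINARIES

Pixels are points of $\mathbb Z^2$, and distances between them are taken in the maximum norm $|\cdot|$. For vectors, $\|\cdot\|$ is the $\ell_2$ norm. The symbol $1_S$ denotes both the indicator of $S$ and multiplication by it. Vectors in $\mathbb R^S$ are extended by zero. Let $(Ax)_j=\sum_ik_{j-i}x_i$ and $0<\mu<1$. Throughout the paper we assume the following.

**(A1)** The kernel $k\ge0$ has finite support $K$ and sum $1$, and $\hat k(\xi)=\sum_jk_je^{-\mathrm i j\cdot\xi}$ has a real zero.

**(A2)** The data $h_j\in[0,1]$ are independent, and there is $c_0>0$ such that $\mathbb P(h_j\in I)\ge c_0|I|$ for every $j$ and every interval $I\subset[0,1]$.

Condition (A2) holds for every original image $0\le x^\circ\le1$ if $b$ in (1.1) is white Gaussian noise of fixed positive variance and the observation is clipped to $[0,1]$.

Let $\Omega=\{1,\dots,N\}^2$. We minimize (1.2) over $\mathbb R^\Omega$, with the residual summed over $\Omega+K$. For convenience we extend $h$ to $\mathbb Z^2$ by independent uniform variables, which do not affect the problem.

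Fix an integer $\rho$ with $K\subset[-\rho/2,\rho/2]^2$. The operator $Q=A^*A$ satisfies $0\preceq Q\preceq I$, and $Q_{ij}=0$ when $|i-j|>\rho$. For a finite set $S$, let $Q_S$ be the corresponding principal submatrix and $\kappa(S)$ its least eigenvalue. On $\Omega$, the vector $T_ry$ is the soft thresholding of $y-r(Qy-A^*h)$ at level $r\mu$.

Let $X_B=[-B,B]^\Omega$, and let $P_B$ be the projection onto $X_B$, that is, clipping. Positive constants $c,C,n_0$ may depend on $k,\mu,c_0,B$ and the stated bounds on the parameters. They never depend on $N$ or $n$.

**Definition 2.1.** For an integer $s\ge1$, $\sigma_s$ is the infimum of $\|Ae\|$ over unit vectors $e\in\ell_2(\mathbb Z^2)$ with at most $s$ nonzero entries.

**Definition 2.2.** The parameters of (1.5) satisfy *condition* (P) if

(i) $\theta_n,\tau_n,\gamma_n,\delta_n,\lambda_n\in[0,1]$;

(ii) $\delta_n\lambda_n\ge a$ and $a\le r_n\le1$ for some $a>0$;

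(iii) either $\tau_n\theta_n=0$ for all $n$, or $\tau_n,\delta_n\le\frac12$ for all $n$.

This includes ISTA. For steps in $[a,1]$, it also includes all parameters allowed in [13, Theorem 3.2].

**Definition 2.3.** An *$n$-step scheme* starts from $y_0$. For $j=1,\dots,n$, it computes $y_j=T_{r_j}\hat y_{j-1}$ or $y_j=P_BT_{r_j}\hat y_{j-1}$, where $0<r_j\le2$ and $\hat y_j$ is an affine combination of $y_0,\dots,y_j$ with real coefficients. Its output is $\hat y_n$.

If we replace $y_0$ by $1$ and the $j$th step by multiplication by $1-r_jt$, then $\hat y_j$ becomes a polynomial $p_j(t)$ of degree at most $j$ with $p_j(0)=1$. The scheme is *stable* if $|p_j(t)|\le e^{\Phi_1(n)}$ for all $t\in[0,1]$ and $j\le n$.

The numbers $p_j(t)$ are the points visited by the scheme on the scalar function $tx^2/2$. Stability therefore only excludes rapid blow-up on these functions.

**Lemma 2.1.** [2, Lemma 2.3] *For $0<r\le1$ and $x,y\in\mathbb R^\Omega$,*
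$$F(T_ry)+\tfrac1{2r}\|T_ry-x\|^2\le F(x)+\tfrac1{2r}\|y-x\|^2 .$$
*For $x\in X_B$ the same holds with $P_BT_r$, the forward-backward operator of $F$ restricted to $X_B$.*

**Lemma 2.2.** [18, Theorem 1.3] *Let $Y_i$ be independent, centred, symmetric random $d\times d$ matrices with $Y_i^2\preceq M_i^2$, where the $M_i$ are fixed symmetric matrices. Then, for $t>0$,*
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_i Y_i\Big)\ge t\Big)\le d\exp\Big(-\frac{t^2}{8\|\sum_i M_i^2\|}\Big).$$

**Lemma 2.3.** *The following statements hold for $s\ge2$, $t\in\mathbb R$ and $\eta>0$.*

(i) *The set $\{\xi:\big||\hat k(\xi)|^2-t\big|\le\eta\}$ has normalized measure at most $C\eta^c$ in the torus.*

(ii) *If $e$ has at most $s$ nonzero entries, then $\|(Q-t)e\|\ge s^{-C}\|e\|$.*

(iii) *$s^{-C}\le\sigma_s\le Cs^{-1/2}$, and $\sigma_s^2=\kappa(E)$ for a set $E$ with $|E|\le s$ and diameter at most $\rho s$.*

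*Proof.* (i) The trigonometric polynomial $|\hat k|^2$ is not constant. Choose $\nu\in\mathbb Z^2$ whose scalar products with its frequencies are distinct. Then $v\mapsto|\hat k(\xi+v\nu)|^2-t$ has a degree $D\ge1$ and a leading coefficient of modulus $c_*>0$, both independent of $\xi$ and $t$. Its modulus is $c_*\prod_{l=1}^{2D}|e^{\mathrm iv}-z_l|$ for some $z_l\in\mathbb C$. This is at most $\eta$ only on a set of $v$ of measure at most $C\eta^{1/(2D)}$. Now average over $\xi$.

(ii) We have $|\hat e|^2\le s\|e\|^2$. Choose $\eta$ with $Cs\eta^c=\frac12$. Then at least half of $\int|\hat e|^2$ lies outside the set in (i), and Plancherel's theorem applies.

(iii) The lower bound follows from (ii), since $\|Ae\|\ge\|Qe\|$. For the upper bound, take the real or imaginary part of $e^{\mathrm i\xi_0\cdot j}\chi(j/\ell)$, where $\hat k(\xi_0)=0$, $\chi$ is a fixed Lipschitz bump and $\ell\asymp\sqrt s$. Finally, $Q$ does not couple sets at distance greater than $\rho$. So it suffices to consider supports that are connected by steps of length at most $\rho$, and there are finitely many of these up to translation. □

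In particular, $Q_\Omega$ is positive definite, $x^*$ is unique, and ISTA converges to $x^*$. By (1.6), $\Phi_p(n)$ is nondecreasing and $\Phi_p(n)/n$ is nonincreasing. For large $n$,
$$n^c\le\Phi_2(n)\le\Phi_1(n)\le Cn^{2/3},\qquad n\sigma^p_{\lfloor\Phi_p(n)\rfloor+1}\le\Phi_p(n)\le n\sigma^p_{\lceil\Phi_p(n)\rceil}.\tag{2.7}$$

The next lemma adapts the Lyapunov function of [13]. It is important that $V$ may be negative.

**Lemma 2.4.** *Assume* (P). *Let vectors in a Hilbert space satisfy* (1.5) *with $x_0=x_1$, where $T_{r_n}w_n$ and $T_{r_n}z_n$ are replaced by vectors $w_n'$ and $z_n'$. Let $b\ge0$, $V(y)=\|y\|^2-b^2$ and $0\le\alpha_n\le\frac18$. Suppose that*
$$V(y')\le(1-\alpha_n)V(y)\quad\text{for }y\in\{w_n,z_n\}.\tag{2.8}$$
*Then $V(x_{n+1})\le\pi_nV(x_1)$ for a number $\pi_n$ with*
$$\prod_{j\le n}(1-4\alpha_j)\le\pi_n\le\prod_{j\le n}(1-a\alpha_j).$$
*If $\|x_1\|\le b$, then $\|x_n\|\le b$ and $w_n,z_n,w_n',z_n'$ have norm at most $3b$. For this last conclusion,* (2.8) *is needed only when $\|y\|\le3b$.*

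*Proof.* Put $V_j=V(x_j)$ and $v_j=x_j-x_{j-1}$. We have
$$V(w_j)=V_j+\theta_j(V_j-V_{j-1})+\theta_j(1+\theta_j)\|v_j\|^2.$$
Use the identity for the squared norm of a convex combination in the last line of (1.5), and convexity elsewhere. This gives
$$V_{j+1}+\tfrac{1-\delta_j}{\delta_j}\|v_{j+1}\|^2\le(1-\epsilon_j)V_j+\beta_j\big(V_j-V_{j-1}+2\|v_j\|^2\big),$$
where
$$\epsilon_j=\delta_j\big[1-(1-\lambda_j\alpha_j)(1-\tau_j\gamma_j\alpha_j)\big],\qquad \beta_j=\delta_j\tau_j\theta_j(1-\lambda_j\alpha_j)(1-\gamma_j\alpha_j).\tag{2.9}$$
Here $a\alpha_j\le\epsilon_j\le2\alpha_j\le\frac14$ and $0\le\beta_j\le\frac14$.

Fix $n$ and set $m_{n+1}=0$. Define backwards $q_j=1-\epsilon_j+\beta_j-m_{j+1}$ and $m_j=\beta_j/q_j$. By induction, $q_j\ge\frac14+\beta_j$ and $0\le m_j\le\frac12$. In both cases of (P)(iii) we have $2m_{j+1}\le(1-\delta_j)/\delta_j$. Hence
$$\Upsilon_j=V_j-m_jV_{j-1}+2m_j\|v_j\|^2$$
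satisfies $\Upsilon_{j+1}\le q_j\Upsilon_j$. Since $\Upsilon_1=(1-m_1)V_1$ and $q_j(1-m_j)=1-m_{j+1}-\epsilon_j$, the first claim holds with
$$\pi_n=\prod_{j\le n}\Big(1-\frac{\epsilon_j}{1-m_{j+1}}\Big).$$

The last claim follows by induction. If $\|x_{n-1}\|,\|x_n\|\le b$, then $\|w_n\|\le3b$. By (2.8) and convexity, the same bound holds in turn for $w_n'$, $z_n$ and $z_n'$. The first claim then gives $V_{n+1}\le0$. □

## 3. MAIN RESULTS

We first prove four lemmas on the structure of the problem. Put $u=A^*(h-Ax^*)$ and $G(x)=F(x)-F(x^*)$. Optimality means that $|u_i|\le\mu$ and $u_ix_i^*=\mu|x_i^*|$ on $\Omega$.

Given an integer $R\ge\rho$, call a pixel $o$ *quiet* if $h_j\le\mu/4$ whenever $|j-o|\le R$. By the *vectors of a run* of (1.5) we mean $x_n$, $w_n$, $z_n$, $T_{r_n}w_n$ and $T_{r_n}z_n$.

**Lemma 3.1.** *Assume* (P). *There are $B_0\ge8$ and $R$, depending only on $k$ and $\mu$, such that the following hold for all data in $[0,1]$.*

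(i) *$\|x^*\|_\infty\le B_0$. If $x_0=x_1\in X_B$, the vectors of the run are bounded in $\ell_\infty$ by a constant depending only on $k,\mu,B$.*

(ii) *If $o\in\Omega$ is quiet, then $x^*_o=0$ and $|u_o|\le\mu/2$. If moreover $x_0=x_1=0$, all vectors of the run vanish at $o$.*

*Proof.* For a pixel $o$ and $L\ge1$, put $\varphi_i=e^{-|i-o|/L}$, $\chi=\sqrt\varphi$ and $\|y\|_o=\|\chi y\|$. Then $\|\chi\|\le CL$. The operators $A_1=\chi A\chi^{-1}$ and $A_2=\chi^{-1}A\chi$ are within $C/L$ of $A$ in norm.

Let $y'=T_ry$ with $r\le1$, and put $Y=\chi y$ and $Y'=\chi y'$. Soft thresholding gives
$$(y'_i)^2+r\mu|y'_i|=y'_i\,(y-rQy+rA^*h)_i .$$
Multiplying by $\varphi_i$ and summing, we get
$$\|Y'\|^2+r\mu\|\varphi y'\|_1=\langle Y',Y\rangle-r\langle A_2Y',A_1Y\rangle+r\langle\varphi y',A^*h\rangle .$$
Since $I-rQ\succeq0$,
$$2\langle Y',(I-rQ)Y\rangle\le\|Y'\|^2-r\|AY'\|^2+\|Y\|^2-r\|AY\|^2.$$
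Applying Young's inequality to the terms containing $A_1-A$ or $A_2-A$, we obtain
$$\|Y'\|^2+\tfrac r2\|AY'\|^2+2r\mu\|\varphi y'\|_1\le\|Y\|^2+\frac{Cr}{L^2}\big(\|Y\|^2+\|Y'\|^2\big)+2r\langle\varphi y',A^*h\rangle.\tag{3.10}$$

(i) Suppose that $\sup_o\|y\|_o\le3L^2$. Then $\sup_o\|y'\|_o\le C_1L^2$, because $|y'|\le|y|+|Qy|+1$. Also
$$\langle\varphi y',A^*h\rangle=\langle A_2Y',\chi h\rangle\le CL\|AY'\|+C\|Y'\|.$$
With $D=\frac14\|AY'\|^2+2\mu\|\varphi y'\|_1$, inequality (3.10) gives
$$\|Y'\|^2+rD\le\|Y\|^2+C_2rL^2.\tag{3.11}$$

Let $J=(I-Q)^m$. This is a convolution of range $m\rho$. The $\ell_2$ norm $\eta_m$ of its kernel tends to $0$, since $\hat k\ne0$ almost everywhere. For $L\ge m\rho$ we get $\|Jy'\|_\infty\le2C_1\eta_mL^2$. Moreover, $I-J=J'A$ for a convolution $J'$ of finite range, and pointwise
$$(y')^2\le2|y'||Jy'|+(J'Ay')^2.$$
Hence, with $C(m)$ independent of $L$,
$$\|Y'\|^2\le4C_1\eta_mL^2\|\varphi y'\|_1+C(m)\big(\|AY'\|^2+L^{-2}\|Y'\|^2\big).$$
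Fix $m$ with $4C_1\eta_m\le\mu/C_2$. For all large $L$ it follows that $D\ge C_2L^{-2}\|Y'\|^2$. Then (3.11) becomes
$$(1+C_2rL^{-2})\big(\|y'\|_o^2-L^4\big)\le\|y\|_o^2-L^4 .$$
This is (2.8) with $b=L^2$. Take $L$ so large that also $C_2L^{-2}\le\frac18$ and $\|x_1\|_o\le CBL\le L^2$. The induction in Lemma 2.4, carried out for all $o$ together, bounds the vectors of the run by $3L^2$ in $\ell_\infty$. Let $B_0\ge8$ be such a bound for the zero start. Since ISTA converges to $x^*$, we have $\|x^*\|_\infty\le B_0$.

(ii) Let $x_0=x_1=0$ and $c_1=\mu/(4B_0)$. Choose a new $L$ such that $C/L^2\le c_1$ in (3.10). Let $o$ be quiet and $y\in\{w_n,z_n\}$. Then
$$\langle\varphi y',A^*h\rangle\le\tfrac\mu4\|\varphi y'\|_1+B_0t_R,\qquad t_R=\sum_{|i|>R-\rho}e^{-|i|/L},$$
and $\|\varphi y'\|_1\ge\|Y'\|^2/B_0$. So (3.10) gives
$$(1+5c_1r)\|Y'\|^2\le(1+c_1r)\|Y\|^2+2rB_0t_R .$$
This is (2.8) with $b^2=B_0t_R/(2c_1)$. By Lemma 2.4, every vector $y$ of the run has $\|y\|_o\le3b$. Since $t_R\to0$, we can fix $R$ so that this implies $|(Qy)_o|\le\mu/4$. Then $|(A^*h-Qy)_o|\le\mu/2$, so $y_o=0$ implies $(T_ry)_o=0$. Induction proves the claim for the run. Passing to the limit along ISTA proves it for $x^*$ and $u$. □

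From now on $B\ge B_0$ is fixed. Let $\omega$ be the indicator of the quiet pixels, and put $H=Q+\omega$. If $\|x\|_\infty\le C$ and $e=x-x^*$, Lemma 3.1 gives
$$G(x)=\tfrac12\|Ae\|^2+\sum_{i\in\Omega}(\mu|x_i|-u_ix_i)\ge\tfrac12\|Ae\|^2+\tfrac\mu2\|\omega e\|_1\ge c\langle e,He\rangle.\tag{3.12}$$
The same identity shows that $G\le CN^2$ on $X_B$.

**Lemma 3.2.** *There is $s_0$ such that for each $s\ge s_0$ there is a random set $Z_s\subset\Omega$ with*
$$H+1_{Z_s}\succeq\tfrac14\sigma_s^2\ \text{ on }\mathbb R^\Omega,\qquad \mathbb E|Z_s|\le9N^2\exp(-cs/\log^4s).$$

*Proof.* Let $L=\lceil C_3\log^2s\rceil$, where $C_3$ is a large constant. Tile $\mathbb Z^2$ by the squares $Lo+[0,L)^2$, indexed by *sites* $o\in\mathbb Z^2$. Let $\Lambda_o$ be the union of the square at $o$ and its eight neighbours. Call $o$ *good* if $H\succeq L^{-1/2}$ on $\mathbb R^{\Lambda_o}$, and *bad* otherwise.

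*Step 1: bad sites are rare.* Let $\Lambda=\Lambda_o$ and $t=L^{-1/4}$. Let $\Pi$ be the spectral projection of $Q_\Lambda$ for $[0,t]$. By Lemma 2.3(i),
$$\Pi_{ii}\le2t\big((Q_\Lambda+t)^{-1}\big)_{ii}=2t\max_{e\in\mathbb R^\Lambda}\big(2e_i-\langle e,(Q+t)e\rangle\big)\le\int\frac{2t}{|\hat k|^2+t}\le Ct^c .$$
Put $M_i=\Pi1_{\{i\}}\Pi$. Then $\sum_iM_i=\Pi$ and $M_i^2=\Pi_{ii}M_i$.

By (A2), $\mathbb E\omega_i\ge p_0$ for a constant $p_0>0$. The $\omega_i$ are independent within each residue class modulo $2R+1$. Apply Lemma 2.2 to $(\mathbb E\omega_i-\omega_i)M_i$ in each class. We obtain $\Pi\omega\Pi\succeq\frac{p_0}2\Pi$ outside an event of probability at most $CL^2\exp(-cL^c)$.

When this inequality holds, write $e_1=\Pi e$ and $e_2=e-e_1$ for $e\in\mathbb R^\Lambda$. Then
$$\langle e,He\rangle\ge t\|e_2\|^2+\tfrac t2\big(\tfrac12\|\omega e_1\|^2-\|e_2\|^2\big)\ge\tfrac{tp_0}8\|e\|^2.$$
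So $o$ is good if $L$ is large. Thus $\sup_o\mathbb P(o\text{ is bad})\to0$ as $L\to\infty$.

*Step 2: clusters.* Join two bad sites if their distance is at most $6$. Call a cluster *large* if it has more than $s/(25L^2)$ sites. Let $D$ be the union of the sets $\Lambda_o\cap\Omega$ over all bad sites, and let $Z_s$ be the same union over the sites of large clusters.

For $L\ge R$, the states of sites in one residue class modulo $5$ are independent. At most $C^m$ connected sets of $m$ sites contain a given site. Each of them has at least $m/25$ sites in one residue class. By Step 1, for large $s$ a given site lies in a cluster of at least $m$ sites with probability at most $e^{-m}$. Each pixel belongs to nine sets $\Lambda_o$, so the bound on $\mathbb E|Z_s|$ follows.

*Step 3: the operator inequality.* Choose $C/L$-Lipschitz functions $\chi_o$, supported in $\Lambda_o$, with $\sum_o\chi_o^2=1$. The localization identity
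$$\langle e,Qe\rangle-\sum_o\langle\chi_oe,Q\chi_oe\rangle=\tfrac12\sum_{i,j}Q_{ij}e_ie_j\sum_o(\chi_o(i)-\chi_o(j))^2$$
gives $H+1_D\succeq L^{-1/2}-CL^{-2}\succeq\frac12L^{-1/2}$ on $\mathbb R^\Omega$.

Let $\kappa$ be the least eigenvalue of $H+1_{Z_s}$ on $\mathbb R^\Omega$, with unit eigenvector $e$. For large $s$ we have $\sigma_s^2\le L^{-1/2}$, so we may assume $\kappa\le\frac14L^{-1/2}$. Then $M=H+1_D-\kappa$, as a matrix on $\mathbb R^\Omega$, has spectrum in $[\frac14L^{-1/2},3]$, and
$$e=(I-M/3)e+\tfrac131_{D\setminus Z_s}e .$$
Iterate this identity $\lfloor L/\rho\rfloor$ times. We obtain a vector $f$, supported within distance $L$ of $D\setminus Z_s$, with $\|e-f\|\le\exp(-c\sqrt L)$. By Lemma 2.3(iii), this is at most $\sigma_s/4$ if $C_3$ is large.

The vector $f$ is a sum of pieces, one for each cluster that is not large. Each piece has at most $s$ nonzero entries, and different pieces are more than $2L\ge\rho$ apart. Hence $\|Af\|\ge\sigma_s\|f\|$, and
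$$\sqrt\kappa\ge\|Ae\|\ge\tfrac34\sigma_s-\tfrac14\sigma_s=\tfrac12\sigma_s.\qquad\square$$

Combining all scales gives an inequality with no exceptional set and no loss in $N$.

**Lemma 3.3.** *There is a random variable $\Gamma\ge1$ with $\mathbb E\Gamma\le C$ such that*
$$\|e\|_1^2\le\Gamma N^2\langle e,He\rangle\quad\text{for all }e\in\mathbb R^\Omega.$$

*Proof.* All matrices in this proof act on $\mathbb R^\Omega$. Let $s_j=2^js_0$, and let $J\ge0$ be the first index with $s_J\ge N^2$. Put $\Omega_0=\Omega$, $\Omega_{j+1}=Z_{s_j}$ for $j<J$, and $\Omega_{J+1}=\emptyset$.

For $0\le j\le J$, the matrix $M_j=H+1_{\Omega_{j+1}}$ has spectrum in $[\nu_j,3]$, where $\nu_j=\sigma_{s_j}^2/4$. For $j<J$ this is Lemma 3.2, and for $j=J$ it follows from $|\Omega|\le s_J$. A column of $(I-M_j/3)^l$ has at most $(2\rho l+1)^2$ nonzero entries. Therefore
$$\|M_j^{-1}\|_{\ell_1\to\ell_1}\le\tfrac13\sum_{l\ge0}(2\rho l+1)(1-\nu_j/3)^l\le C\nu_j^{-2}.$$
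Since $M_j\succeq H\succ0$, we also have $\|M_j^{-1}He\|^2\le\nu_j^{-1}\langle e,He\rangle$.

Now use the identity
$$e=M_j^{-1}He+M_j^{-1}1_{\Omega_{j+1}}e.$$
By Lemma 2.3(iii), there is $C_4\ge1$ such that
$$\|1_{\Omega_j}e\|_1\le C_4^{\,j+1}\Big(|\Omega_j|^{1/2}\langle e,He\rangle^{1/2}+\|1_{\Omega_{j+1}}e\|_1\Big).$$
Iterating from $j=0$ to $j=J$ proves the inequality with
$$\Gamma^{1/2}=N^{-1}\sum_{j=0}^JC_4^{(j+1)^2}|\Omega_j|^{1/2}.$$
By Minkowski's inequality and Lemma 3.2,
$$(\mathbb E\Gamma)^{1/2}\le C_4+3\sum_{j\ge1}C_4^{(j+1)^2}\exp(-c2^j/j^4)<\infty.\qquad\square$$

For the lower bounds we need patches on which $x^*$ has a prescribed support. Let $m\ge2$. A *window* is a set $W$ with $|W|\le m$ for which
$$S=S(W)=\{i:i+K\subset W\}$$
is nonempty. Note that $|S|\le m$. Let $U$, $U'$ and $W^+$ be the sets of pixels within distance $R$, $R+\rho$ and $2R+\rho$ of $W$, respectively. Put
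$$\Delta=\tfrac\mu2\min_Kk,\qquad\zeta=\frac{\min\{\Delta,1-\mu\}}{6m},\qquad\bar h=\zeta A1_S+\mu1_W,\qquad\eta=m^{-C_5}.$$
Let $\mathcal A(W)$ be the event that $|h_j-\bar h_j|\le\eta$ for all $j\in W^+$.

**Lemma 3.4.** *Let $C_5$ be a large enough constant, and let $W^+\subset\Omega$. Then $\mathbb P(\mathcal A(W))\ge\exp(-Cm\log m)$, and the following hold on $\mathcal A(W)$.*

(i) *All pixels of $U'\setminus U$ are quiet.*

(ii) *On $S$ we have $\zeta/2\le x^*\le2\zeta$. On $U'\setminus S$ we have $x^*=0$ and $|u|\le\mu-\Delta$.*

(iii) *If $e\in\mathbb R^S$, $\|e\|\le\zeta/4$ and $0<r\le2$, then*
$$T_r(x^*+e)=P_BT_r(x^*+e)=x^*+(I-rQ_S)e.$$
*This holds simultaneously for perturbations in several such windows with disjoint sets $W^+$.*

*Proof.* We may assume $\eta\le\min\{\mu,1-\mu\}/4$. By (A2), the probability is at least $(c_0\eta)^{|W^+|}$, and $|W^+|\le Cm$. Claim (i) holds because $\bar h=0$ outside $W$.

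By (i) and Lemma 3.1, $x^*$ vanishes on $U'\setminus U$. So $x'=1_Ux^*$ solves the LASSO on $\mathbb R^U$ with data $h'=1_{W^+}h$. For $\bar x=\zeta1_S$, the vector
$$\bar u=A^*(\bar h-A\bar x)=\mu A^*1_W$$
equals $\mu$ on $S$ and lies in $[0,\mu-2\Delta]$ elsewhere. So $\bar x$ solves the same problem with data $\bar h$.

Monotonicity of the subdifferential gives $\langle u-\bar u,x'-\bar x\rangle\ge0$. Hence
$$\|A(x'-\bar x)\|\le\|h'-\bar h\|\le C\eta\sqrt m.$$
By Lemma 2.3(iii), a large $C_5$ ensures that $\|x'-\bar x\|\le\zeta/2$ and that $|u-\bar u|\le\Delta$ on $U$. Together with Lemma 3.1(ii), this proves (ii).

For (iii), the vector to be thresholded is $x^*+e+r(u-Qe)$. On $S$ it exceeds $r\mu$, because $u=\mu$ there and $\|(I-rQ_S)e\|\le\zeta/4$. On $U'\setminus S$ its modulus is at most $r\mu$. Outside $U'$ it does not depend on $e$. The result lies in $X_B$, so clipping has no effect. □

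We can now determine the rate of (1.5).

**Theorem 3.1.** *Assume* (A1), (A2) *and* (P). *Let $\{x_n\}$ be generated by* (1.5) *from $x_0=x_1\in X_B$, and let $n\ge n_0$. Then, for every $N$,*
$$\mathbb E\operatorname{Err}(x_n)\le\exp\big(-c\,\Phi_2(n)/\log^4n\big).$$
*If $x_0=x_1=0$ and $N\ge n$, then also*
$$\mathbb E\operatorname{Err}(x_n)\ge\exp\big(-C\,\Phi_2(n)\log n\big).$$

*Proof.* *Upper bound.* Let $s=\lceil\Phi_2(n)\rceil$ and $y\in\{w_j,z_j\}$. Lemma 2.1, Lemma 3.1(i), (3.12) and Lemma 3.2 give
$$(1+c\sigma_s^2)\|T_{r_j}y-x^*\|^2\le\|y-x^*\|^2+C|Z_s|.$$
Apply Lemma 2.4 to the run translated by $-x^*$, with $b^2=C\sigma_s^{-2}|Z_s|$. We obtain
$$\|x_n-x^*\|^2\le CN^2e^{-cn\sigma_s^2}+C\sigma_s^{-2}|Z_s|.$$
Take expectations, and use (2.7) and $\sigma_s^{-2}\le s^C$.

*Lower bound.* Let $s=\lfloor\Phi_2(n)\rfloor+1$. Take $E$ from Lemma 2.3(iii), and put $W=E+K$ and $m=|K|s$. Since $E\subset S$, we have $\kappa:=\kappa(S)\le\Phi_2(n)/n$. Translate $W$ so that $W^+\subset\Omega$.

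On $\mathcal A(W)$, the vectors of the run vanish on $U'\setminus U$. Their restrictions to $U$ therefore form a run for the LASSO on $\mathbb R^U$, whose forward-backward operators are nonexpansive. Apply Lemma 2.4 with $\alpha_j=0$ and $b=\|1_Ux^*\|\le\Delta/3$. It shows that these restrictions stay within $\Delta$ of $1_Ux^*$. By Lemma 3.4(ii) and induction, they vanish on $U\setminus S$. Hence the run on $S$ is the run for the LASSO on $\mathbb R^S$. In particular, on $\mathcal A(W)$ the number $g(h)=\|1_S(x_n-x^*)\|$ depends only on the data in $W^+$.

Let $v$ be a unit eigenvector of $Q_S$ for $\kappa$, and let $t=\eta/2$. Let $\mathcal B\subset[0,1]^{W^+}$ be the set of data within $t$ of $\bar h$ in every coordinate. For $h\in\mathcal B$, both $h$ and $\tilde h=h+tAv$ belong to $[0,1]^{W^+}$ and satisfy the condition defining $\mathcal A(W)$. On $S$ we have $x^*=Q_S^{-1}((A^*h)|_S-\mu1_S)$, so the two minimizers differ there by $tv$. The two forward-backward operators on $\mathbb R^S$ satisfy
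$$\|\tilde T_r\tilde y-T_ry\|\le(1-r\kappa)\|\tilde y-y\|+r\kappa t .$$
By convexity of the square, the difference of the two runs satisfies (2.8) with $b=t$ and $\alpha_j=r_j\kappa$. It starts at $0$. So Lemma 2.4 gives
$$\|1_S(\tilde x_n-x_n)\|^2\le t^2\big(1-(1-4\kappa)^n\big).$$
By the triangle inequality,
$$g(h)+g(\tilde h)\ge\tfrac t2(1-4\kappa)^n\ge\exp(-Cs\log s).$$

The law of the data in $W^+$ dominates $c_0^{|W^+|}$ times Lebesgue measure, and $\mathcal B$ has volume at least $t^{|W^+|}$. Integrating over $\mathcal B$ and its translate, we get
$$\mathbb E\|1_S(x_n-x^*)\|^2\ge\exp(-Cs\log s).$$
For $N\ge n\ge n_0$, the square $\Omega$ contains at least $cN^2/s^2$ disjoint translates of $W^+$. Summing over them completes the proof. □

Inertia improves this rate if it tends to $1$ at the right speed.

**Theorem 3.2.** *Assume* (A1) *and* (A2), *and let $B\ge B_0$. Let $x_0=x_1\in X_B$ and*
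$$x_{n+1}=P_BT_1\big(x_n+\theta_n(x_n-x_{n-1})\big),\tag{3.13}$$
*where*

(i) *$0\le\theta_n\le\theta_{n+1}\le1$;*

(ii) *$a\Phi_1(n)/n\le1-\theta_n\le\Phi_1(n)/(an)$ for some $a>0$.*

*Then, for all $n\ge n_0$ and all $N$,*
$$\mathbb E\operatorname{Err}(x_n)\le\exp\big(-c\,\Phi_1(n)/\log^4n\big).$$
*The choice $\theta_n=1-\Phi_1(n)/n$ satisfies* (i) *and* (ii).

*Proof.* Fix $n$. Put $s=\lceil\Phi_1(n)\rceil$, $Z=|Z_s|$, $f=\Phi_1(n)/n$ and $f_j=1-\theta_j$. Then $f\le\sigma_s$, and $af\le f_j\le2f/a$ for $n/2\le j\le n$. Write
$$v_j=x_j-x_{j-1},\qquad D_j=\tfrac12\|x_j-x^*\|^2,\qquad\Upsilon_j=G(x_j)+\tfrac12\|v_j\|^2 .$$
By (3.12) and Lemma 3.2,
$$f^2D_j\le C(\Upsilon_j+Z).\tag{3.14}$$
Lemma 2.1 with $x=x_j$ and with $x=x^*$ gives, respectively,
$$\Upsilon_{j+1}\le\Upsilon_j-\tfrac12f_j\|v_j\|^2,\tag{3.15}$$
$$G(x_{j+1})\le(D_j-D_{j-1})-(D_{j+1}-D_j)+f_j(D_{j-1}-D_j)+\|v_j\|^2.\tag{3.16}$$

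Let $l\ge n/2$ and $l+m+1\le n$. We sum (3.16) over $l<j\le l+m$ and use three estimates. By (3.14) and (3.15), for $j>l$,
$$|D_j-D_{j-1}|\le C\|v_j\|(D_j+D_{j-1})^{1/2}\le C(\Upsilon_l+Z)/f.$$
Since $f_j$ is nonincreasing, summation by parts gives
$$\sum_{j=l+1}^{l+m}f_j(D_{j-1}-D_j)\le f_{l+1}D_l\le C(\Upsilon_l+Z)/f.$$
Finally, (3.15) gives $\sum_{j=l+1}^{l+m+1}\|v_j\|^2\le C\Upsilon_l/f$. Hence
$$m\Upsilon_{l+m+1}\le\sum_{j=l+1}^{l+m}\Upsilon_{j+1}\le C_6(\Upsilon_l+Z)/f .$$
For $m=\lceil2C_6/f\rceil$ we obtain $\Upsilon_{l+m+1}\le\frac12(\Upsilon_l+Z)$.

At least $c\Phi_1(n)$ consecutive blocks of this length fit into $[n/2,n]$, and $\Upsilon_1\le CN^2$. So $\Upsilon_n\le CN^22^{-c\Phi_1(n)}+Z$. Now apply (3.14) and take expectations. The factor $f^{-2}\le n^2$ is absorbed by (2.7). □

Both upper bounds were proved for each realization of the data before taking expectations. So the starting image in them may depend on $h$.

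The method (3.13) is a stable scheme. Indeed, on the function $tx^2/2$ with $0<t<1$, its iterates satisfy $p_0=p_1=1$ and $p_{j+1}=(1-t)(p_j+\theta_j(p_j-p_{j-1}))$. Expanding the squares shows that $\Psi_j=\frac t{1-t}p_j^2+(p_j-p_{j-1})^2$ satisfies
$$\Psi_{j+1}=tp_j^2+(1-t)\theta_j^2(p_j-p_{j-1})^2,\qquad\text{so}\qquad(1-t)\theta_j^2\Psi_j\le\Psi_{j+1}\le\Psi_j.\tag{3.17}$$
Thus $|p_j|\le1$, and the extrapolated points are bounded by $3$. The next theorem shows that (3.13) is optimal in this class, up to the logarithmic factors.

**Theorem 3.3.** *Assume* (A1) *and* (A2), *let $B\ge B_0$, and fix $n\ge n_0$. Each of the following holds with probability tending to $1$ as $N\to\infty$.*

(i) *There is $y_0\in X_B$ from which every stable $n$-step scheme has*
$$\operatorname{Err}(\hat y_n)\ge\exp\big(-C\,\Phi_1(n)\log n\big).$$
*The coefficients and step sizes of the scheme may depend on $h$ and $y_0$.*

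(ii) *Consider either* (1.3) *with $\theta_j\in[0,1]$ and $1-\theta_j=O(1/j)$, or* (1.5) *with $0<r_j\le2$, all other parameters in $[0,1]$ and $\sup_j\delta_j\tau_j\theta_j<1$. There is a start $x_0=x_1\in X_B$ with*
$$\max\{\operatorname{Err}(x_{n-1}),\operatorname{Err}(x_n)\}\ge\exp\big(-C\,\Phi_2(n)\log n\big).$$

*Proof.* (i) Put $s=\lfloor\Phi_1(n)\rfloor+1$, $f=\Phi_1(n)/n$, $J=12s$ and $m=13|K|s$. By (2.7), $\sigma_s\le f$, and $f$ is small for large $n$.

*Step 1: many separated eigenvalues.* Let $W_1=E+K$, with $E$ from Lemma 2.3(iii). Given $W_l$, put $S_l=S(W_l)$ and $\kappa_l=\kappa(S_l)$, and let $v_l$ be a corresponding unit eigenvector.

The vector $(Q-\kappa_l)v_l$ vanishes on $S_l$ and has at most $Cm$ nonzero entries. By Lemma 2.3(ii), there is $i\notin S_l$ within distance $\rho$ of $S_l$ such that $g=(Qv_l)_i$ satisfies $|g|\ge m^{-C}$. The vector $e=v_l-g1_{\{i\}}$ has $\|e\|^2\le2$ and $\langle e,(Q-\kappa_l)e\rangle\le-g^2$. So for $W_{l+1}=W_l\cup(i+K)$ we get $\kappa_{l+1}\le\kappa_l-g^2/2$.

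This produces windows $W_1,\dots,W_J$ of size at most $m$ and diameter at most $Cs$. The numbers $\kappa_l$ lie in $(0,f^2]$ and are at least $s^{-C}$ apart.

*Step 2: no stable polynomial is small at all of them.* Let $p$ have degree at most $n$, with $p(0)=1$ and $|p|\le e^{\Phi_1(n)}$ on $[0,1]$. Then $p(\sin^2w)$ is a trigonometric polynomial of degree at most $2n$. By the maximum principle, its modulus is at most $e^{\Phi_1(n)+2n|\operatorname{Im}w|}$. Every $z$ with $|z|=5f^2$ equals $\sin^2w$ for some $|w|\le5f$. So $|p(z)|\le e^{11s}$ on this circle.

Let $\tilde p$ be the Lagrange interpolant of $p$ at $\kappa_1,\dots,\kappa_J$. Hermite's formula gives
$$|1-\tilde p(0)|=\Big|\frac1{2\pi\mathrm i}\oint_{|z|=5f^2}\frac{p(z)}z\prod_{l=1}^J\frac{-\kappa_l}{z-\kappa_l}\,dz\Big|\le4^{-J}e^{11s}\le\tfrac12 .$$
By the separation of the nodes, $|\tilde p(0)|\le Js^{CJ}\max_l|p(\kappa_l)|$. Hence
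$$\max_l|p(\kappa_l)|\ge\exp(-Cs\log s).\tag{3.18}$$

*Step 3: the starting image.* Pack $\Omega$ with disjoint squares of side $Cs$, and share them as evenly as possible among $l=1,\dots,J$. Place a translate of $W_l^+$ in each square assigned to $l$. The corresponding events of Lemma 3.4 are independent. By Chebyshev's inequality, with probability tending to $1$, at least $N^2\exp(-Cs\log s)$ of them occur for every $l$.

Put $\xi=\frac\zeta4e^{-\Phi_1(n)}$. Form $y_0$ from $x^*$ by adding the translate of $\xi v_l$ in every square where the event occurs. By stability, Lemma 3.4(iii) and induction, the perturbation of $\hat y_j$ in such a square is $\xi p_j(\kappa_l)v_l$. Applying (3.18) to $p_n$ proves (i).

(ii) Use Step 3 with only the window from the proof of Theorem 3.1, and with $\xi=\zeta/12$. Its eigenvalue satisfies $n^{-C}\le\kappa\le\Phi_2(n)/n$. Let $p_j$ be the iterates of the method on $\kappa x^2/2$, with $p_0=p_1=1$. It suffices to show that $|p_j|\le1$ for all $j$, and that
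$$\max\{|p_{n-1}|,|p_n|\}\ge n^{-C}e^{-Cn\kappa}.$$
Indeed, the first bound keeps all scalar evaluation points in $[-3,3]$, so Lemma 3.4(iii) applies throughout.

For (1.3), the first bound follows from (3.17). Fix $j_0$ such that $\theta_j\ge\frac12$ for $j\ge j_0$. Since $p_{j_0}=1-O(\kappa)$, we have $\Psi_{j_0}\ge\kappa/4$. Then (3.17) gives $\Psi_n\ge n^{-C}(1-\kappa)^n$, while $\Psi_n\le5\max\{p_{n-1}^2,p_n^2\}$.

For (1.5), we have
$$p_{j+1}=(1-\epsilon_j)p_j+\beta_j(p_j-p_{j-1}),$$
with the coefficients (2.9) for $\alpha_j=r_j\kappa$. Thus $0\le\epsilon_j\le4\kappa$ and $0\le\beta_j\le\bar\beta:=\sup_j\delta_j\tau_j\theta_j$. Put $M=8/(1-\bar\beta)$. If $0<(1-M\kappa)p_{j-1}\le p_j\le p_{j-1}$ and $\kappa$ is small, then
$$0\le p_j-p_{j+1}\le\Big(4\kappa+\frac{\bar\beta M\kappa}{1-M\kappa}\Big)p_j\le M\kappa p_j .$$
By induction, $(1-M\kappa)^j\le p_j\le1$. □

All these schemes spend the same work on every pixel. We now remove this restriction. For $x\in X_B$, put $d=P_BT_1x-x$, and define the *gain* of a pixel $i\in\Omega$ by
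$$q_i(x)=\mu|x_i|-\mu|x_i+d_i|-(Qx-A^*h)_i\,d_i-\tfrac12d_i^2 .$$
The *selective method* runs the following stages for $m=0,1,2,\dots$:
$$\text{while some }i\text{ has }q_i(x)>2^{-m},\text{ choose any such }i\text{ and replace }x_i\text{ by }(P_BT_1x)_i.\tag{3.19}$$

**Theorem 3.4.** *Assume* (A1) *and* (A2), *and let $B\ge B_0$. Start* (3.19) *at any point of $X_B$, and let $x^{(m)}$ be the image at the end of stage $m$. Then, for every $N$ and $m$,*

(i) *stage $m$ can be carried out with at most $CN^2$ expected arithmetic operations;*

(ii) *$N^{-2}\,\mathbb E\,G(x^{(m)})\le C2^{-m}$ and $\mathbb E\operatorname{Err}(x^{(m)})\le C2^{-m/2}$.*

*Thus an expected error $\varepsilon\le\frac12$ is reached with $O(\log(1/\varepsilon))$ expected operations per pixel, uniformly in $N$.*

*No rule for choosing the pixels improves this order from the worst start. With probability tending to $1$ as $N\to\infty$, there is a start in $X_B$ from which any $t$ updates $x_i\leftarrow(P_BT_1x)_i$ leave $\operatorname{Err}\ge c\exp(-Ct/N^2)$.*

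*Proof.* The number $d_i$ minimizes the $1$-strongly convex function
$$t\mapsto(Qx-A^*h)_i\,t+\tfrac12t^2+\mu|x_i+t|-\mu|x_i|$$
subject to $|x_i+t|\le B$. This function vanishes at $0$ and has minimum $-q_i$. Hence $q_i\ge d_i^2/2$. Since $Q_{ii}\le1$, an update of pixel $i$ lowers $F$ by at least $q_i$.

Let $q=\max_iq_i(x)$ and $x^+=x+d$. Expanding $F$ gives
$$F(x)-F(x^+)=\sum_iq_i+\tfrac12\|d\|^2-\tfrac12\|Ad\|^2\le2N^2q .$$
By Lemma 2.1, (3.12) and Lemma 3.3,
$$G(x^+)\le\|d\|_\infty\|x^+-x^*\|_1+\tfrac12\|d\|^2\le\big(C\Gamma N^2q\,G(x^+)\big)^{1/2}+N^2q .$$
Together these inequalities yield
$$G(x)\le C\,\Gamma N^2\max_iq_i(x)\qquad\text{for all }x\in X_B.\tag{3.20}$$

Every update in stage $m$ lowers $F$ by more than $2^{-m}$, so the stage ends. By (3.20), $G(x^{(m)})\le C\Gamma N^22^{-m}$. Consequently, stage $m+1$ has at most $2C\Gamma N^2$ updates. Stage $0$ has at most $CN^2$, since $G\le CN^2$ on $X_B$.

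A stage can be implemented by scanning the image once and then maintaining a list of the pixels whose gain exceeds $2^{-m}$. An update changes only the gains within distance $\rho$, so it costs $O(1)$ operations. Since $\mathbb E\Gamma\le C$, this proves (i) and the first part of (ii). The second part follows from
$$\|x^{(m)}-x^*\|^2\le2B\|x^{(m)}-x^*\|_1\le C\big(\Gamma N^2G(x^{(m)})\big)^{1/2}\le C\Gamma N^22^{-m/2}.$$

For the last claim, apply Lemma 3.4 to translates of $W=K$ with disjoint sets $W^+$. Here $S$ is a single pixel. With probability tending to $1$, at least $cN^2$ of the events occur. Add $\zeta/4$ to $x^*$ at the corresponding pixels. By Lemma 3.4(iii), an update at one of them multiplies its error by $1-Q_{00}>0$, and any other update changes nothing. Jensen's inequality gives the bound. □

## 4. APPLICATIONS TO IMAGE RESTORATION

We compute the rates for two blurs.

* *Gaussian blur:* $k=g\otimes g$, where $g_j$ is proportional to $e^{-j^2/98}$ for $|j|\le3$. This $7\times7$ kernel is the Gaussian blur used in [13].
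* *Uniform motion blur:* $k$ is uniform on $\{0,\nu,\dots,(\ell-1)\nu\}$, where $\nu\in\mathbb Z^2\setminus\{0\}$ and $\ell\ge2$. The motion kernel in [13] is an anti-aliased version of such a blur, and we do not compute its exponents.

**Proposition 4.1.** *Both blurs satisfy* (A1) *and have $\sigma_s\asymp1/s$. Hence $\Phi_2(n)\asymp n^{1/3}$ and $\Phi_1(n)\asymp n^{1/2}$.*

*Proof.* Each blur is built from a one-dimensional filter $g$. We claim that its polynomial has zeros on the unit circle, that it has no others, and that they are simple. For the uniform filter, the zeros are the nontrivial $\ell$th roots of unity.

For the Gaussian filter, $\sum_{|j|\le3}e^{-j^2/98}e^{\mathrm ij\xi}$ differs from $\sin(7\xi/2)/\sin(\xi/2)$ by at most $2(1+4+9)/98<1$. At $\xi=\pi/7,3\pi/7,5\pi/7,\pi$, the latter function alternates in sign and has modulus at least $1$. This gives three zeros in $(0,\pi)$, and hence six distinct zeros of a polynomial of degree six.

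Expand the reciprocal of the polynomial in partial fractions, and each fraction in a geometric series. We obtain a bounded sequence $\psi$ with $g*\psi=1_{\{0\}}$. Taking $\psi\otimes\psi$, or placing $\psi$ along the direction $\nu$, gives a bounded convolution inverse of $k$. So, if $e$ has at most $s$ nonzero entries,
$$\|e\|\le\sqrt s\,\|e\|_\infty\le C\sqrt s\,\|Ae\|_1\le Cs\|Ae\|.$$

Conversely, take $s$ consecutive pixels in a row, or along $\nu$. On them take a wave whose frequency is a zero of $\hat g$, multiplied by a tent function. Its real or imaginary part $e$ satisfies $\|Ae\|\le C\|e\|/s$. □

Table 1 collects the consequences under (A2). One unit of work is $O(N^2)$ operations. The errors refer to the worst image size and the worst start in $X_B$, in the precise senses of Theorems 3.1–3.4.

TABLE 1. Error after $n$ units of work for the two blurs

| Method | Error |
|---|---|
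| ISTA, and (1.5) under (P) | $\exp(-n^{1/3+o(1)})$ |
| FISTA (the worse of two consecutive iterates) | at least $\exp(-n^{1/3+o(1)})$ |
| NAGA and (1.5) with $\theta_n=0.99$ as in [13], and $r_n\le2$ | at least $\exp(-n^{1/3+o(1)})$ |
| Method (3.13) with $\theta_n=1-n^{-1/2}$ | $\exp(-n^{1/2+o(1)})$ |
| Any stable scheme | at least $\exp(-n^{1/2+o(1)})$ |
| Selective method (3.19), expected work | $\exp(-\Theta(n))$ |

These results are asymptotic. The constants involve the probability that a pixel is quiet, which can be extremely small for a bright image, weak noise or small $\mu$. So the table does not predict the iteration counts reported in [13], and we report no numerical experiments. The error is the distance to the minimizer $x^*$, not to the original image $x^\circ$.

## 5. CONCLUSION

Under (A1) and (A2), the size-independent speed of forward-backward methods for $\ell_1$ deblurring is governed by the sparse singular values of the blur. Up to logarithmic factors, the exponent is $\Phi_2(n)$ for ISTA and for the inertial Ishikawa method under (P). From the worst bounded start, the best exponent among stable schemes is $\Phi_1(n)$, and the clipped inertial method (3.13) attains it. This exponent is always sublinear. The selective method (3.19) converges linearly in expectation for every image size, because it spends its work on the rare patches that slow the other methods down. It remains open to remove the logarithmic gaps and the clipping, and to treat wavelet and total variation penalties.

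## REFERENCES

[1] Attouch, H.; Cabot, A. Convergence rates of inertial forward-backward algorithms. *SIAM J. Optim.* **28** (2018), 849–874.

[2] Beck, A.; Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* **2** (2009), 183–202.

[3] Bolte, J.; Nguyen, T. P.; Peypouquet, J.; Suter, B. W. From error bounds to the complexity of first-order descent methods for convex functions. *Math. Program.* **165** (2017), 471–507.

[4] Bredies, K.; Lorenz, D. A. Linear convergence of iterative soft-thresholding. *J. Fourier Anal. Appl.* **14** (2008), 813–837.

[5] Candès, E. J.; Tao, T. Decoding by linear programming. *IEEE Trans. Inform. Theory* **51** (2005), 4203–4215.

[6] Daubechies, I.; Defrise, M.; De Mol, C. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Comm. Pure Appl. Math.* **57** (2004), 1413–1457.

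[7] Karimireddy, S. P.; Koloskova, A.; Stich, S. U.; Jaggi, M. Efficient greedy coordinate descent for composite problems. *Proc. AISTATS*, 2019.

[8] Kirsch, W.; Metzger, B. The integrated density of states for random Schrödinger operators. *Proc. Sympos. Pure Math.* **76** (2007), Part 2, 649–696.

[9] Klopp, F.; Wolff, T. Lifshitz tails for 2-dimensional random Schrödinger operators. *J. Anal. Math.* **88** (2002), 63–147.

[10] Li, Y.; Singer, Y. The well tempered Lasso. arXiv:1806.03190, 2018.

[11] Moreau, T.; Oudre, L.; Vayatis, N. DICOD: distributed convolutional coordinate descent for convolutional sparse coding. *Proc. ICML*, 2018.

[12] Nutini, J.; Schmidt, M.; Laradji, I.; Friedlander, M.; Koepke, H. Coordinate descent converges faster with the Gauss–Southwell rule than random selection. *Proc. ICML*, 2015.

[13] Padcharoen, A.; Kitkuan, D. Iterative methods for optimization problems and image restoration. *Carpathian J. Math.* **37** (2021), no. 3, 497–512.

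[14] Pedregosa, F.; Scieur, D. Acceleration through spectral density estimation. *Proc. ICML*, 2020.

[15] Röckner, M.; Wang, F.-Y. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.* **185** (2001), 564–603.

[16] Tao, S.; Boley, D.; Zhang, S. Local linear convergence of ISTA and FISTA on the LASSO problem. *SIAM J. Optim.* **26** (2016), 313–336.

[17] Tibshirani, R. Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. Ser. B* **58** (1996), 267–288.

[18] Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** (2012), 389–434.

[19] Tseng, P.; Yun, S. A coordinate gradient descent method for nonsmooth separable minimization. *Math. Program.* **117** (2009), 387–423.

[20] Verma, M.; Shukla, K. K. A new accelerated proximal gradient technique for regularized multitask learning framework. *Pattern Recogn. Lett.* **95** (2017), 98–103.
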